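\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}

\begin{document}
\title{A local converse to the Markov reduction\\ for risk-aware controlled diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Isoh\"at\"al\"a and Haskell reduced risk-aware controlled martingale problems to controls that are Markov in time, state and running cost. Their optimal controls are relaxed, and each has its own probability space. We show that neither feature can be removed, even when one only controls the drift of a Brownian motion, with smooth bounded drift and cost rate and a smooth Lipschitz terminal cost. Let $\rho$ be any law invariant convex risk measure, other than the expectation, that is finite on some $L^p$, $p<\infty$. We prove a local converse to the Markov reduction. On a space-time cylinder determined by $\rho$, every set-valued feedback with closed graph, acting on a small cost rate and on all but two drift coordinates, is the exact optimal rule for these quantities in some such problem. Consequently, there is a planar problem with no strict optimal control. There is also a three-dimensional problem whose optimum is attained, but not on any filtration generated by a process with independent increments. For the expectation, neither can happen.
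\end{abstract}

\section{Introduction}

We study the minimization of the risk of a total cost by a controller who acts on the drift of a Brownian motion. The problem is
\begin{equation}\label{eq:problem}
\inf_a\ \rho\Bigl(\int_0^1c(t,x_t,a_t)\,\D t+v(x_1)\Bigr),\qquad
\D x_t=b(t,x_t,a_t)\,\D t+\D w_t,\quad x_0=0,
\end{equation}
where $\rho$ is a law invariant risk function, $w$ is a standard Brownian motion in $\RR^d$, the actions lie in a compact set, and $b$, $c$, $v$ are smooth.

Isoh\"at\"al\"a and Haskell \cite{IH} treat this objective for general controlled martingale problems. They adjoin the running cost $y_t$ to the state and optimize over solutions of the forward equation. Under their assumptions, the optimum is attained by a control that is a function of $(t,x_t,y_t)$ \cite[Theorems 3.3 and 3.5]{IH}. Two concessions are made along the way. The control is \emph{relaxed}, so it selects a distribution of actions. The solution is also \emph{weak}: the problem is first posed on a given filtered space, but the optimum is found on a space built for the purpose.

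For Problem~\eqref{eq:problem} one would expect to do better. If $\rho$ is the expectation, the Bellman equation gives an optimal feedback that selects a single action, with no convexity assumption \cite{FR}. The closed loop then has a strong solution \cite{Ver}. The numerical example in \cite{IH}, a drift control problem with entropic risk, also yields a control that appears to be strict.

We show that both concessions are nevertheless necessary for every law invariant convex risk measure on $L^p$ except the expectation. The reason is that, locally, an optimal control can depend on the running cost in an essentially arbitrary way.

The difficulty in prescribing this dependence is that $b$ and $c$ cannot read the running cost. No state coordinate can keep an exact copy of it either, since every coordinate is noisy. We instead make the controller reveal it. The best action of a risk-averse controller depends on what has already been spent, and the data can read the action.

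\subsection{Related literature}

\paragraph*{Risk-aware control}
Augmenting the state by the running cost is a standard device \cite{BR,HJ,IH}; see \cite{MY} for the conditional value-at-risk in continuous time. It is classical that only linear and exponential utilities give decisions that do not depend on wealth \cite{Pratt}, and \cite{MGV} proves a related restriction on dynamic programming. Lemma~\ref{lem:depends} below is a version of this principle for one convex control problem.

\paragraph*{Optimal controls that are not strong}
Wang and Zhang \cite{WZ} and Possama\"i, Touzi and Zhang \cite[Example 2.7]{PTZ} choose costs that force the optimal state to solve an equation with no strong solution. We use the same idea of a penalty. These examples rely on path-dependent data or on control of the diffusion coefficient. The example of Cox and Robinson \cite{CR} is of the second kind. Its solution still generates a Brownian filtration, as does the solution of Tsirelson's equation \cite{Ts75,ES99}. We know of no earlier example of the form \eqref{eq:problem}, and with expected costs there is none.

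\paragraph*{Non-Brownian filtrations}
Dubins, Feldman, Smorodinsky and Tsirelson \cite{DFST} found an equivalent change of measure that makes the Wiener filtration non-Brownian; see also \cite{Sch,BE}. We borrow their mechanism, in which the outcome of one block of time sets the biases in the next. We also use the coupling test known as cosiness \cite{Ts97,ES01}. The version needed here is proved in full.

\subsection{Contributions}

Our results hold for every risk function in Assumption~\ref{assu:rho} other than the expectation. (\emph{i}) The main one, Theorem~\ref{thm:converse}, is a local converse to the Markov reduction. It realizes any closed set-valued feedback in $(t,x,y)$ as the exact optimal rule of a smooth problem. It uses two auxiliary state coordinates, requires the cost rate to be small, and permits dependence on $y$ only in a fixed cylinder. (\emph{ii}) We deduce that relaxed controls can be necessary in dimension two. (\emph{iii}) We deduce that, in dimension three, the optimum need not be attained on any filtration generated by Brownian motions, L\'evy processes and initial randomization. Each of the last two facts characterizes the expectation within our class (Theorem~\ref{thm:dichotomy}).

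Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states and proves the main results, with the help of two examples given in Section~\ref{sec:examples}. Section~\ref{sec:concl} concludes, and the longer auxiliary proofs are in the Appendix.

\section{Model}\label{sec:model}

\paragraph*{Basic definitions}
The time horizon is $[0,1]$. For processes, ``a.e.'' refers to $\D t\otimes\PP$. Superscripts on $x$ and $w$ denote coordinates. For integers, $j\bmod M$ is taken in $\{0,\dots,M-1\}$.

\subsection{Martingale formulation of the control problem}

\begin{defn}
A \emph{smooth problem} in dimension $d$ consists of a compact Euclidean box $\Act$, bounded functions $b:[0,1]\times\RR^d\times\Act\to\RR^d$ and $c:[0,1]\times\RR^d\times\Act\to\RR$, and a function $v:\RR^d\to\RR$. All three functions are $C^\infty$, with bounded derivatives of every positive order.
\end{defn}

\begin{defn}
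A \emph{solution} is a filtered probability space $(\Omega,\Sigma,\Ff,\PP)$ with a continuous adapted process $x$ and a progressive process $\pi$ of probability measures on $\Act$, such that
\[
w_t=x_t-\int_0^t\!\int b(\tau,x_\tau,a)\,\pi_\tau(\D a)\,\D\tau
\]
is an $\Ff$-Brownian motion started at $0$. Its running and total costs are
\[
y_t=\int_0^t\!\int c(\tau,x_\tau,a)\,\pi_\tau(\D a)\,\D\tau,\qquad C=y_1+v(x_1).
\]
The solution is \emph{strict} if $\pi_t$ is a point mass a.e. It is \emph{noise-generated} if $\Ff$ is the augmented natural filtration of some c\`adl\`ag process $B$ in $\RR^{\mathbb N}$ whose increments are independent of its past. The initial value $B_0$ may be random.
\end{defn}

By L\'evy's theorem, these are the c\`adl\`ag relaxed solutions of \cite[Definition 2.1]{IH} for the generator $\frac12\Delta+b\cdot\nabla$. A strong solution is noise-generated, with $B=w$. In general $B$ may contain countably many other sources of noise, and $w$ may be any Brownian motion in their filtration. We use four standard facts.

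\begin{prop}\label{prop:standard}
Fix a smooth problem.

(i) (Girsanov) For every solution, the law of $x$ is equivalent to Wiener measure.

(ii) \cite{EKNJ} The set of joint laws of $(x,\pi_t(\D a)\,\D t)$ over all solutions is weakly compact.

(iii) \cite{Ver} For bounded Borel $\beta$, the equation $\D x_t=\beta(t,x_t)\,\D t+\D w_t$ has a pathwise unique strong solution.

(iv) \cite[Theorem VI.6.2]{FR} The equation $\partial_tV+\frac12\Delta V+\min_a\{b\cdot\nabla V+c\}=0$, $V(1,\cdot)=v$, has a continuous solution of polynomial growth that is $C^{1,2}$ for $0<t<1$.
\end{prop}

With $V$ as in (\emph{iv}), set $\Gamma=b\cdot\nabla V+c-\min_a\{b\cdot\nabla V+c\}\ge0$. It\^o's formula gives, for every solution,
\begin{equation}\label{eq:verification}
\EE C=V(0,0)+\EE\int_0^1\!\int\Gamma(t,x_t,a)\,\pi_t(\D a)\,\D t .
\end{equation}
By (\emph{iii}), a Borel choice $a(t,x)$ of a zero of $\Gamma$ defines a strict strong solution that minimizes $\EE C$. The same argument applies from any starting point, so $V$ is the value function.

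\subsection{Risk-aware objectives}

\begin{assumption}\label{assu:rho}
For some $p\in[1,\infty)$, $\rho$ is a real-valued function on $L^p$ of an atomless probability space. It is law invariant, convex and non-decreasing, with $\rho(0)=0$ and $\rho(X+k)=\rho(X)+k$ for $k\in\RR$.
\end{assumption}

Law invariance lets us evaluate $\rho$ on any probability space. A solution is \emph{optimal} if it minimizes $\rho(C)$ over all solutions.

Let $q\in(1,\infty]$ be conjugate to $p$. Under Assumption~\ref{assu:rho}, $\rho$ is continuous, hence locally Lipschitz, and its subgradients are probability densities in $L^q$ \cite{RS}. It is also non-decreasing in the convex order \cite{BM}, so $\rho\ge\EE$.

The assumption covers the conditional value-at-risk, the mean semi-deviation, and every spectral risk measure with spectrum in $L^q$. It excludes the entropic risk function, which is not finite on $L^p$, and the mean-variance criterion, which is not monotone.

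\section{A converse to the Markov reduction}\label{sec:main}

\paragraph*{Feedback rules}
We write states in $\RR^{2+m}$ as $x=(x^1,x^2,z)$ and actions as $a=(r,e,h)$. The coordinate $e$ will be the cost rate, and $h$ will be the drift of $z$.

\begin{defn}
Let $D\subset(0,1)\times\RR^2$ be compact, $\delta>0$, $m\ge0$, and $U=[-\delta,\delta]\times[-1,1]^m$. A \emph{rule} is a map $\Phi$ from $[0,1]\times\RR^{2+m}\times[-\delta,\delta]$ to non-empty subsets of $U$, with closed graph, such that $\Phi(t,x,y)$ does not depend on $y$ when $(t,x^1,x^2)\notin D$.
\end{defn}

\paragraph*{Main results}

\begin{thm}\label{thm:converse}
Suppose Assumption~\ref{assu:rho} holds and $\rho\ne\EE$. Then there are a number $\delta>0$, a cylinder $D=[t_0,t_1]\times\overline O$ with $0<t_0<t_1<1$ and $O$ an open disc, a compact interval $I$, and a smooth function $\hat r:(0,1)\times\RR^3\to I$, with the following property.

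For every $m\ge0$ and every rule $\Phi$, there is a smooth problem in dimension $2+m$ with $\Act=I\times U$, in which the cost rate is $e$ and the drift of $z$ is $h$. This problem has an optimal solution, and a solution is optimal if and only if
\begin{equation}\label{eq:rule}
\pi_t\bigl(\{\hat r(t,x^1_t,x^2_t,y_t)\}\times\Phi(t,x_t,y_t)\bigr)=1\quad\text{a.e.}
\end{equation}
\end{thm}

\begin{thm}\label{thm:dichotomy}
Under Assumption~\ref{assu:rho}, the following are equivalent.

(i) $\rho$ is the expectation.

(ii) Every smooth problem has an optimal solution that is strict and strong, with a feedback control $a(t,x_t)$.

(iii) Every smooth problem in dimension two has a strict optimal solution.

(iv) Every smooth problem in dimension three has a noise-generated optimal solution.

\noindent If $\rho\ne\EE$, then (iii) and (iv) fail for problems that do have optimal solutions.
\end{thm}

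In (\emph{iii}), the control may use any probability space and the whole past. In (\emph{iv}), it may be relaxed.

\paragraph*{Proofs of main results}
We begin with a convex \emph{base problem}, which has parameters $\kappa>0$ and $\gamma\in\{1,2,\dots\}$. Set
\[
g(s)=\gamma\log(1+\E^s/\gamma),\qquad\lambda=\gamma^3,\qquad I=[-\gamma^{-2},\gamma^{-2}].
\]
The function $g$ is strictly convex, $0<g'<\gamma$, and its higher derivatives are bounded. For a progressive $I$-valued control $r$ on the Wiener space of $(w^1,w^2)$, let
\begin{equation}\label{eq:base}
u_t=\kappa w^1_t+\int_0^t\tfrac\lambda2r_\tau^2\,\D\tau,\qquad
s_t=w^2_t+\int_0^tr_\tau\,\D\tau,\qquad C^r=u_1+g(s_1).
\end{equation}
Writing $C^0$ for the cost of the zero control, we have
\begin{equation}\label{eq:close}
|C^r-C^0|\le2/\gamma\le2 .
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:three}.

\begin{lem}\label{lem:base}
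Some control $r^*$ minimizes $\rho(C^r)$. Denote its state and cost by $(u^*,s^*)$ and $C^*$.

(i) There is a non-decreasing $\psi:\RR\to[0,\infty)$ such that $Q=\psi(C^*)$ is a subgradient of $\rho$ at $C^*$ and $\EE[Q(C^r-C^*)]\ge0$ for all controls $r$.

(ii) Consider any filtered space on which $(w^1,w^2)$ is a Brownian motion. Let $C'$ be the cost \eqref{eq:base} of a relaxed control $\pi$ on $I$, and let $P_t\ge0$ be bounded and progressive. Then $\rho(C'+\int_0^1P_t\,\D t)\ge\rho(C^*)$. Equality holds only if, a.e., $P_t=0$ and $\pi_t$ is the point mass at $r^*_t(w^1,w^2)$.
\end{lem}

\begin{lem}\label{lem:feedback}
Let $\ell(\zeta)=\int_0^\zeta\psi$. There is a smooth function $V(t,u,s)$ on $(0,1)\times\RR^2$, convex in $(u,s)$, such that $V_u>0$, $0\le V_s\le\gamma V_u$, and
\begin{equation}\label{eq:hjb}
V_t+\tfrac{\kappa^2}2V_{uu}+\tfrac12V_{ss}-\frac{V_s^2}{2\lambda V_u}=0 .
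\end{equation}
As $t\uparrow1$, $V(t,u,s)\to\ell(u+g(s))$ locally uniformly. With $R=V_s/V_u$, we have $r^*_t=-R(t,u^*_t,s^*_t)/\lambda$ a.e.
\end{lem}

We now show that the optimal action carries information about $u$.

\begin{lem}\label{lem:depends}
If $\rho\ne\EE$, then $\kappa$ and $\gamma$ can be chosen so that $R_u\not\equiv0$.
\end{lem}

\begin{proof}
\emph{Step 1: if $R_u\equiv0$, then $\psi(\zeta)=k\E^{\theta\zeta}$ for some $k>0$ and $\theta\ge0$.}
Put $J(t,s)=\int_0^sR(t,s')\,\D s'$ and $\Lambda(t,\zeta)=V(t,\zeta,0)$. Since $V_s=RV_u$, we have $V(t,u,s)=\Lambda(t,u+J(t,s))$. Equation~\eqref{eq:hjb} becomes
\begin{equation}\label{eq:separated}
\Lambda_t+\Bigl(J_t+\tfrac12R_s-\frac{R^2}{2\lambda}\Bigr)\Lambda_\zeta+\tfrac12(\kappa^2+R^2)\Lambda_{\zeta\zeta}=0 .
\end{equation}
Here $\Lambda$ is evaluated at $(t,\zeta)$ and the coefficients at $(t,s)$, for arbitrary $\zeta$ and $s$.

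For $t$ near $1$, the function $R(t,\cdot)$ is not constant. Otherwise a limit along a sequence $t\uparrow1$ would give $\ell(u+g(s))=\ell(u+g(0)+R_1s)$ for some constant $R_1$. As $\ell$ is strictly increasing on a right half-line, $g$ would be affine.

For such $t$, subtract two instances of \eqref{eq:separated} with the same $\zeta$ and different values of $R\ge0$. We find that $\Lambda_{\zeta\zeta}/\Lambda_\zeta$ does not depend on $\zeta$, so $\Lambda_\zeta=k_t\E^{\theta_t\zeta}$. By convexity, $\Lambda_\zeta(t,\zeta)\to\psi(\zeta+g(0))$ at continuity points of the limit. The limit is positive at two such points, so $\log k_t$ and $\theta_t$ converge. This proves the claim.

\emph{Step 2: the choice of $\kappa$.}
By continuity, there is a bounded $X_0$ with $\EE X_0=0$ and $\rho(X_0)>0$. Set
\[
\kappa=\Vert X_0\Vert_\infty/\EE|w^1_1|,\qquad X=\kappa w^1_1+\exp(w^2_1).
\]
The conditional expectation of $X-\EE X$ given the sign of $w_1^1$ is $\pm\Vert X_0\Vert_\infty$ with equal probabilities. This dominates $X_0$ in the convex order. Hence $\rho(X)>\EE X$.

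\emph{Step 3: the choice of $\gamma$.}
Suppose $R_u\equiv0$ for every $\gamma$. Write $C_\gamma$ and $Q_\gamma=k_\gamma\exp(\theta_\gamma C_\gamma)$ for the optimal costs and their subgradients. Since $g(s)\uparrow\E^s$ as $\gamma\to\infty$, Eq.~\eqref{eq:close} gives $C_\gamma\to X$ in $L^p$. Thus $(Q_\gamma)$ is bounded in $L^q$. By H\"older's inequality, we can fix $K$ so that $\EE[Q_\gamma;C_\gamma>K]\le\frac12$ for all $\gamma$.

If $\theta_\gamma\ge\theta>0$ along a subsequence, then along it
\[
\tfrac12\le\EE[Q_\gamma;C_\gamma\le K]\le\frac1{\EE[\exp(\theta(C_\gamma-K));C_\gamma>K]}\longrightarrow0,
\]
by Fatou's lemma and $\EE\E^{\theta X}=\infty$. So $\theta_\gamma\to0$. Jensen's inequality gives $k_\gamma\le\exp(-\theta_\gamma\EE C_\gamma)$, which is bounded. Along a subsequence, $Q_\gamma$ therefore tends to a constant in probability, and hence weak-$*$ in $L^q$. The constant is $1$, because $\EE Q_\gamma=1$. The subgradient inequality, evaluated at $0$, reads $\rho(C_\gamma)\le\EE[Q_\gamma C_\gamma]$. In the limit $\rho(X)\le\EE X$, contradicting Step 2.
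\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $\kappa$ and $\gamma$ from Lemma~\ref{lem:depends}, and define
\[
\hat r(t,x^1,x^2,y)=-R(t,y+\kappa x^1,x^2)/\lambda .
\]
Its derivative in $y$ is non-zero at some point with $y=0$. We can therefore choose $D$ and $\delta$ so that $\hat r(t,x^1,x^2,\cdot)$ is injective on $[-\delta,\delta]$ for all $(t,x^1,x^2)\in D$.

\emph{The problem.} Given $\Phi$, let $S$ be the set of $(t,x,y,a)$ with $|y|\le\delta$ such that either $t\in\{0,1\}$ or $a\in\{\hat r(t,x^1,x^2,y)\}\times\Phi(t,x,y)$. This set is closed. Its projection $Z$ onto the variables $(t,x,a)$ is also closed, as $y$ ranges over a compact interval. Choose a smooth $P(t,x,a)\ge0$, bounded together with all its derivatives, whose zero set is $Z$. A rapidly convergent sum of bump functions on balls covering the complement of $Z$ will do. Set
\[
b=\Bigl(\frac{\frac\lambda2r^2+P(t,x,a)-e}{\kappa},\ r,\ h\Bigr),\qquad c=e,\qquad v=\kappa x^1+g(x^2).
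\]
Whatever is paid through $e$ is refunded at the end through $x^1$. Indeed, every solution satisfies $|y_t|\le\delta$ and
\begin{equation}\label{eq:account}
y_t+\kappa x^1_t=\kappa w^1_t+\int_0^t\!\int\bigl(\tfrac\lambda2r^2+P\bigr)\,\pi_\tau(\D a)\,\D\tau .
\end{equation}
So $C$ is the cost of a relaxed control in the base problem, plus the integral of $P$. Lemma~\ref{lem:base}(\emph{ii}) gives $\rho(C)\ge\rho(C^*)$.

\emph{Solutions satisfying \eqref{eq:rule} are optimal.} For such a solution, $P$ vanishes $\pi_t$-almost surely, a.e. The pair $(y+\kappa x^1,x^2)$ then solves \eqref{eq:base} with the feedback $-R/\lambda$. By Lemma~\ref{lem:feedback} and pathwise uniqueness it equals $(u^*,s^*)$. Hence $C=C^*$.

\emph{Such solutions exist.} Choose a Borel function $a(t,x,y)$ whose graph lies in $S$. Apply it at the times $i/n$, and hold the action constant in between. For the resulting solutions,
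\[
\EE\int_0^1\!\int1\wedge\operatorname{dist}\bigl((t,x_t,y_t,a),S\bigr)\,\pi_t(\D a)\,\D t=O(n^{-1/2}).
\]
The double integral is a bounded continuous function of $(x,\pi_t(\D a)\,\D t)$. By Proposition~\ref{prop:standard}(\emph{ii}), a subsequence converges in law to a solution for which it vanishes. That solution satisfies \eqref{eq:rule}.

\emph{Optimal solutions satisfy \eqref{eq:rule}.} We now know that the optimal value is $\rho(C^*)$. By Lemma~\ref{lem:base}(\emph{ii}), an optimal solution has $r=r^*_t$ and $P=0$, $\pi_t$-almost surely, a.e. Equation~\eqref{eq:account} gives $(y+\kappa x^1,x^2)=(u^*,s^*)$. By Lemma~\ref{lem:feedback}, $r=\hat r(t,x^1_t,x^2_t,y_t)$. Since $P=0$, there is also a $y'\in[-\delta,\delta]$ with
\[
r=\hat r(t,x^1_t,x^2_t,y'),\qquad(e,h)\in\Phi(t,x_t,y').
\]
In $D$, injectivity forces $y'=y_t$. Outside $D$, the rule does not depend on its last argument. In both cases $(e,h)\in\Phi(t,x_t,y_t)$.
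\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
That (\emph{i}) implies (\emph{ii}) was shown after Eq.~\eqref{eq:verification}. Statement (\emph{ii}) contains (\emph{iii}) and (\emph{iv}). If $\rho\ne\EE$, Propositions~\ref{prop:relaxed} and~\ref{prop:noise} below give the required counterexamples.
\end{proof}

\begin{rem}
The costs in \cite{IH} are non-negative, whereas our $v$ is unbounded below. For the conditional value-at-risk at level $\beta\in(0,1)$, this difference can be removed. Since $|C-C^0|$ is uniformly bounded, the $\beta$-quantile of $C$ exceeds some $-K$ for all solutions. Replace $v$ by $\chi(v)$, where $\chi$ is smooth, non-decreasing, constant near $-\infty$, and the identity on $[-K-\delta,\infty)$. This changes $C$ only where its old and new values are both at most $-K$, so no risk changes. Adding constants to $c$ and $v$ then makes them non-negative, with the same optimal solutions.
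\end{rem}

\section{Two examples}\label{sec:examples}

In this section $\rho\ne\EE$ satisfies Assumption~\ref{assu:rho}, and $D=[t_0,t_1]\times\overline O$ and $\delta$ are given by Theorem~\ref{thm:converse}.

\paragraph*{Relaxed controls are necessary}

\begin{prop}\label{prop:relaxed}
There is a smooth problem in dimension two that has optimal solutions, none of which is strict.
\end{prop}

\begin{proof}
Take $m=0$. Let $\Phi=\{0\}$ outside $D$, let $\Phi=U$ on its boundary, and let
\[
\Phi(t,x,y)=\bigl\{e\in\{-\delta,\delta\}:ey\le0\bigr\}
\]
in its interior. This is a rule. By Proposition~\ref{prop:standard}(\emph{i}), $(t,x_t)$ spends zero time on the boundary and positive expected time in the interior. For an optimal solution, \eqref{eq:rule} gives $\frac{\D}{\D t}y_t^2\le0$ a.e., so $y\equiv0$. Thus $\int e\,\pi_t(\D a)=0$ a.e. In the interior of $D$, the control must give mass $\frac12$ to each of $e=\delta$ and $e=-\delta$.
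\end{proof}

\paragraph*{Independent noise is not enough}

\begin{prop}\label{prop:noise}
There is a smooth problem in dimension three that has optimal solutions, none of which is noise-generated.
\end{prop}

We take $m=1$. The rule records samples of $z$ in the digits of the running cost, and uses those digits to set the drift of $z$.

Fix $k_0\ge12$ with $t_0+2^{1-k_0}\le t_1$. For $k\ge k_0$, \emph{stage} $k$ is the interval $[t_0+2^{-k},t_0+2^{1-k}]$. Set
\[
L_k=2^{3k},\qquad\Delta_k=2^{-4k},\qquad N_k=2^{4k},\qquad M_k=2^{6k},\qquad\vartheta_k=2^{-24k}.
\]
Divide stage $k$ into $L_k$ \emph{slots} of length $\Delta_k$. Number all slots backwards in time. Slot $n\ge1$ is $[\sigma_n,\sigma_{n-1}]$ and lies in stage $k(n)$, and $\sigma_n\downarrow t_0$. Let $\eta_n=\eta_{n-1}/M_{k(n)}$, with $\eta_0>0$ so small that $\eta_nM_{k(n)}/\vartheta_{k(n)}\le\delta$ for all $n$. This is possible since $\eta_n\le2^{-n}\eta_0$ and $k(n)$ grows logarithmically. Define the digits
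\[
\mathsf q_n(z)=\lfloor M_{k(n)}z\rfloor\bmod M_{k(n)},\qquad
\mathsf d_n(y)=\lfloor y/\eta_n\rfloor\bmod M_{k(n)} .
\]

For a sequence of digits $\xi=(\xi_n)$, the \emph{word} of stage $k$ is $\omega_k=(\xi_n:k(n)=k)$. Assign to each possible word of stage $k+1$ a codeword $\mathsf c_k(\omega_{k+1})\in\{-1,1\}^{N_k}$, so that any two codewords differ in at least $N_k/4$ positions. The greedy Gilbert--Varshamov construction achieves this. Indeed, by Hoeffding's inequality each chosen codeword excludes at most a fraction $\E^{-N_k/8}$ of the cube, and $M_{k+1}^{L_{k+1}}\le\E^{N_k/8}$ for $k\ge12$. For a slot $n$ in stage $k$, let
\[
\epsilon_n(\xi)=\text{the entry of }\mathsf c_k(\omega_{k+1})\text{ in position }\xi_n\bmod N_k .
\]

For $(x^1,x^2)\in O$ and $k=k(n)$, set
\[
\varphi(t,x,y)=\begin{cases}
\bigl(\eta_n\mathsf q_n(z)/\vartheta_k,\ 0\bigr),&\sigma_n<t<\sigma_n+\vartheta_k,\\
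\bigl(0,\ \epsilon_n(\mathsf d(y))\bigr),&\sigma_n+\Delta_k/2<t<\sigma_{n-1},
\end{cases}
\]
where $\mathsf d(y)=(\mathsf d_j(y))_j$. Let $\varphi=0$ everywhere else. The closure of the graph of $\varphi$ is the graph of a rule $\Phi$, and $\Phi=\{\varphi\}$ wherever $\varphi$ is locally constant. We consider the problem that Theorem~\ref{thm:converse} associates with $\Phi$.

We shall use one Gaussian estimate. If $Y$ is normal with standard deviation $\varsigma$, and $F\subset\RR$ has period $l$ and occupies a fraction $f$ of each period, then
\begin{equation}\label{eq:periodic}
|\PP(Y\in F)-f|\le\tfrac45\,f\,l/\varsigma .
\end{equation}
This holds because a Riemann sum of the density with mesh $l$ differs from $1$ by at most $l$ times the total variation of the density, which is less than $4/(5\varsigma)$.

For a solution, put $\xi_n=\mathsf q_n(z_{\sigma_n})$ and $E=\{(x^1_{t_0},x^2_{t_0})\in O\}$. Proposition~\ref{prop:standard}(\emph{i}) gives $\PP(E)>0$.

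\begin{lem}\label{lem:recursion}
For every optimal solution, almost surely on $E$, all sufficiently large $n$ satisfy
\begin{equation}\label{eq:recursion}
z_{\sigma_{n-1}}-z_{\sigma_n}=\tfrac12\Delta_{k(n)}\,\epsilon_n(\xi)+w^3_{\sigma_{n-1}}-w^3_{\sigma_n}.
\end{equation}
\end{lem}

\begin{proof}
First let $z$ be a standard Brownian motion, and write $k=k(n)$. Suppose $z$ meets $M_k^{-1}\ZZ$ during $[\sigma_n,\sigma_n+\vartheta_k]$. Then it either starts within $2^{-10k}$ of this lattice or moves by at least $2^{-10k}$. By \eqref{eq:periodic} and Doob's inequality, each event has probability $O(2^{-4k})$. Stage $k$ has $2^{3k}$ slots, so almost surely this happens for only finitely many $n$. Also, $\PP(\xi_n\in\{0,M_k-1\})\to0$, so almost surely infinitely many digits take neither extreme value. By Proposition~\ref{prop:standard}(\emph{i}), both properties hold almost surely for every solution.

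Now take an optimal solution. By \eqref{eq:rule}, $y_{t_0}=0$. On $E$, the pair $(x^1,x^2)$ stays in $O$ for a positive time after $t_0$. For all large $n$, the running cost therefore increases by exactly $\eta_n\xi_n$ at the start of slot $n$ and is constant for the rest of it. In the second half of the slot it equals
\[
Y_n=\sum_{j\ge n}\eta_j\xi_j .
\]
We have $\sum_{i>j}\eta_i(M_{k(i)}-1)=\eta_j$, so the second property gives $0<Y_{j+1}<\eta_j$ for all $j$. For $j\ge n$, it follows that $\mathsf d_j$ is locally constant at $Y_n$, with value $\xi_j$. Since $\epsilon_n$ involves only finitely many of these digits, the drift of $z$ is $\epsilon_n(\xi)$ in the second half of the slot. It is zero in the first half, and \eqref{eq:recursion} follows.
\end{proof}

\begin{lem}\label{lem:coupling}
No noise-generated solution satisfies the conclusion of Lemma~\ref{lem:recursion}.
\end{lem}

The proof is in Appendix~\ref{app:four}. Resampling the noise on a short interval after $t_0$ should rarely change a given later word. However, \eqref{eq:recursion} passes a disagreement between two copies from each stage to the next, with summable probabilities of failure. The two lemmas prove Proposition~\ref{prop:noise}.

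In this example the running cost cannot be dropped from the feedback either. By Proposition~\ref{prop:standard}(\emph{iii}), a relaxed feedback in $(t,x_t)$ alone would give a strong solution.

\section{Conclusions}\label{sec:concl}

The optimal controls of \cite{IH} are relaxed, depend on the running cost, and live on their own probability spaces. For smooth drift control with expected costs, all three features can be removed. For every other law invariant convex risk measure that is finite on $L^p$, each is needed in some smooth problem. Theorem~\ref{thm:converse} also shows that smoothness of the data forces no smoothness on the optimal feedback.

Our examples concern attainment and do not exhibit a gap in value. The piecewise constant controls in the proof of Theorem~\ref{thm:converse} are strict and strong. Along a subsequence their costs converge in law, with bounded moments, so their risks tend to the optimum. We have not settled whether statement (\emph{iii}) of Theorem~\ref{thm:dichotomy} can fail in dimension one, or statement (\emph{iv}) in dimensions one and two.

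\appendix
\section{Proofs and auxiliary results}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:three}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
The map $r\mapsto C^r$ is pathwise convex, and it is continuous from $L^2(\D t\otimes\PP)$ to $L^p$. So $\rho(C^r)$ is convex and continuous on the weakly compact convex set of controls, and has a minimizer $r^*$.

(\emph{i}) By monotonicity, $C^*$ minimizes $\rho$ on the convex set $\{Y\in L^p:Y\ge C^r\text{ for some }r\}$. Since $\rho$ is continuous, the subdifferential sum rule gives a subgradient $Q$ at $C^*$ with $\EE[Q(C^r-C^*)]\ge0$ for all $r$.

If $Y$ has the law of $C^*$, the subgradient inequality gives $\EE[QY]\le\EE[QC^*]$. This is the case of equality in the Hardy--Littlewood rearrangement inequality, so $Q$ and $C^*$ are comonotone. By Girsanov's theorem, $C^*$ has a continuous law with full support. Hence $Q=\psi(C^*)$ for a finite non-decreasing $\psi\ge0$. As $\EE Q=1$, $\psi$ is positive on a right half-line.

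(\emph{ii}) Construct $r^*$, $C^*$ and $Q$ from $(w^1,w^2)$ on the given space, and put $Y=C'+\int_0^1P_t\,\D t$. On Wiener space, let $\tilde Y$ be the non-decreasing function of $C^*$ that has the law of $Y$. The rearrangement inequality gives
\begin{equation}\label{eq:subgradient}
\rho(Y)=\rho(\tilde Y)\ge\rho(C^*)+\EE[Q(\tilde Y-C^*)]\ge\rho(C^*)+\EE[Q(Y-C^*)].
\end{equation}
Let
\[
Q_t=\EE[Q\mid\Ff_t],\qquad G_t=\EE\bigl[Q\,(\lambda r^*_t+g'(s^*_1))\mid\Ff_t\bigr].
\]
These processes are the same as in the filtration of $(w^1,w^2)$, since that pair is an $\Ff$-Brownian motion. We have $Q_t>0$ for $t<1$, because $Q\ge\psi(C^0-2)$ and $C^0$ is conditionally unbounded above.

Differentiating the inequality in (\emph{i}) along the segment from $r^*$ to $r$ gives $\EE\int_0^1(r_t-r^*_t)G_t\,\D t\ge0$. Choose $r_t$ to minimize the integrand. It follows that, a.e., $(r-r^*_t)G_t\ge0$ for all $r\in I$. By convexity of $g$,
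\[
Y-C^*\ge\int_0^1\Bigl(P_t+\int\bigl[(r-r^*_t)(\lambda r^*_t+g'(s^*_1))+\tfrac\lambda2(r-r^*_t)^2\bigr]\pi_t(\D r)\Bigr)\D t .
\]
Insert this in \eqref{eq:subgradient} and condition the integrand on $\Ff_t$. We obtain
\[
\rho(Y)-\rho(C^*)\ge\EE\int_0^1Q_t\Bigl(P_t+\tfrac\lambda2\int(r-r^*_t)^2\,\pi_t(\D r)\Bigr)\D t,
\]
which proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feedback}]
We first check integrability. We have $\psi(0)\zeta\le\ell(\zeta)\le\zeta^+\psi(\zeta)$ and $\psi(C^0-2)\le Q\in L^q$. So $\ell(C^0-2)\in L^{q'}$ for some $q'>1$. Let $\mu$ be the Gaussian law of $(\kappa w^1_1-2,w^2_1)$. The law of $(u+\kappa w^1_\tau,s+w^2_\tau)$ has a density with respect to $\mu$. Each moment of this density is bounded locally uniformly in $(\tau,u,s)\in(0,1]\times\RR^2$. By H\"older's inequality,
\[
F(\tau,u,s)=\EE\,\ell\bigl(u+\kappa w^1_\tau+g(s+w^2_\tau)\bigr)
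\]
converges absolutely, with locally uniform bounds. As $\tau\downarrow0$, the density tends to zero uniformly outside any neighborhood of $(u,s)$. Hence $F(\tau,u,s)\to\ell(u+g(s))$.

Let $C^r_{t,u,s}$ be the cost \eqref{eq:base} when the state starts from $(u,s)$ at time $t$, and define
\[
V(t,u,s)=\inf_r\EE\,\ell(C^r_{t,u,s}).
\]
The integrand is jointly convex in $(u,s,r)$, so $V$ is convex in $(u,s)$. As in \eqref{eq:close}, $V(1-\tau,u,s)$ lies between the two values $F(\tau,u\pm2\tau,s)$. This gives the limit as $t\uparrow1$, and convexity makes it locally uniform. Moreover, $\ell(C^r)-\ell(C^*)\ge Q(C^r-C^*)$, so Lemma~\ref{lem:base}(\emph{i}) yields
\begin{equation}\label{eq:value}
V(0,0,0)=\EE\,\ell(C^*).
\end{equation}

For $n\ge\psi(0)$, let $\bar\ell_n(\zeta)=\int_0^\zeta(\psi\wedge n)$. The difference $\ell-\bar\ell_n$ is non-negative and non-decreasing, and it decreases to zero as $n\to\infty$. Let $\ell_n$ be a mollification of $\bar\ell_n$ within uniform distance $1/n$. Dominated convergence gives
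\[
\sup_r\EE\bigl|(\ell-\ell_n)(C^r_{t,u,s})\bigr|\le\EE(\ell-\bar\ell_n)(C^0_{t,u,s}+2)+1/n\longrightarrow0 .
\]
Thus the value functions $V^n$ for the losses $\ell_n$ converge pointwise to $V$. They are locally bounded for $0<t<1$, uniformly in $n$.

Apply Proposition~\ref{prop:standard}(\emph{iv}) in the coordinates $(u/\kappa,s)$. Each $V^n$ solves
\begin{equation}\label{eq:hjbmin}
V^n_t+\tfrac{\kappa^2}2V^n_{uu}+\tfrac12V^n_{ss}+\min_{r\in I}\bigl\{rV^n_s+\tfrac\lambda2r^2V^n_u\bigr\}=0 .
\end{equation}
After inserting a minimizer, this is a linear heat equation with a drift bounded independently of $n$. Interior Sobolev estimates bound $\nabla V^n$ in a local H\"older norm. The minimum in \eqref{eq:hjbmin} is Lipschitz in $\nabla V^n$, so interior Schauder estimates then apply \cite[Chapters IV and VII]{Lieb}. Hence $V^n\to V$ locally in $C^{1,2}$, and $V$ solves \eqref{eq:hjbmin}.

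Comparing costs under the same control gives, for $\varepsilon>0$,
\begin{gather*}
V(t,u+\varepsilon,s)-V(t,u,s)\ge\varepsilon\,\EE\psi(C^0_{t,u,s}-2),\\
V(t,u,s)\le V(t,u,s+\varepsilon)\le V(t,u+\gamma\varepsilon,s).
\end{gather*}
So $V_u>0$ and $0\le V_s\le\gamma V_u$. The minimum in \eqref{eq:hjbmin} for $V$ is therefore attained at $-R/\lambda\in I$, which gives \eqref{eq:hjb}. Repeated use of the Schauder estimates shows that $V$ is smooth.

Finally, apply \eqref{eq:verification} to $V^n$ and the control $r^*$. The expected integral equals $\EE\ell_n(C^*)-V^n(0,0,0)$, which tends to zero by \eqref{eq:value}. Its integrand is non-negative and converges to $\frac\lambda2V_u\,(r^*_t+R/\lambda)^2$. Fatou's lemma shows that this limit vanishes a.e.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:four}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Suppose that such a solution is generated by $B$. Since $x$ and $w$ are continuous, their values at time $t$ are almost surely functions of $B$ on $[0,t]$.

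\emph{Step 1: two copies.} Fix a small $\varepsilon>0$. Obtain $B'$ from $B$ by replacing its increments on $(t_0,t_0+\varepsilon]$ with an independent copy, keeping $B_0$ and all other increments. Then $B'$ has the law of $B$. Primes denote the same functions evaluated at $B'$. In particular, $x'=x$ on $[0,t_0]$, so $E'=E$.

Let $\Gg$ be the completed filtration of $(B,B')$. The increments of $B$ after $t$ are independent of $\Gg_t$. Thus the conditional law of $B$ given $\Gg_t$ equals its conditional law given its own past, and the same holds for $B'$. It follows that $w^3$ and $w'^3$ are both $\Gg$-Brownian motions.

Let $\mathcal H_\varepsilon$ be generated by $B_0$ and the increments that were kept. Given $\mathcal H_\varepsilon$, the two copies are independent and identically distributed. By right-continuity, these $\sigma$-fields increase to $\sigma(B)$ as $\varepsilon\downarrow0$. Each word takes finitely many values $o$, so martingale convergence gives, for fixed $k$,
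\begin{equation}\label{eq:agree}
\PP(\omega_k=\omega_k')=\EE\sum_o\PP(\omega_k=o\mid\mathcal H_\varepsilon)^2\longrightarrow1\qquad(\varepsilon\downarrow0).
\end{equation}

Let $E_k$ be the part of $E$ on which two conditions hold. First, both copies satisfy \eqref{eq:recursion} in all stages $j\ge k$. Second, $z$ and $z'$ stay at distance less than $\frac14$ from $z_{t_0}$ during $[t_0,t_0+2^{1-k}]$. The law of each copy is fixed, so $\PP(E\setminus E_k)\to0$ as $k\to\infty$, uniformly in $\varepsilon$. On $E_k$, equal digits $\xi_n=\xi'_n$ in a stage $j\ge k$ imply $\lfloor M_jz_{\sigma_n}\rfloor=\lfloor M_jz'_{\sigma_n}\rfloor$.

\emph{Step 2: disagreement persists.} We claim that, for $j\ge k$,
\begin{equation}\label{eq:persist}
\PP\bigl(E_k,\ \omega_{j+1}\ne\omega'_{j+1},\ \omega_j=\omega'_j\bigr)\le\exp(-2^j/480).
\end{equation}
Drop the index $j$ from $L$, $\Delta$, $N$ and $M$. Let $\tau_0<\dots<\tau_{L-1}$ be the starting times of the slots of stage $j$. Write $\epsilon_{(i)}$ for the sign of the slot starting at $\tau_i$; it is $\Gg_{\tau_i}$-measurable. Let $A_i\in\Gg_{\tau_i}$ be the event that
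\begin{itemize}
\item $\omega_{j+1}\ne\omega'_{j+1}$;
\item $\lfloor Mz_{\tau_l}\rfloor=\lfloor Mz'_{\tau_l}\rfloor$ for all $l\le i$;
\item both copies satisfy \eqref{eq:recursion} in the slots between $\tau_0$ and $\tau_i$.
\end{itemize}
These events decrease in $i$, and the event in \eqref{eq:persist} lies in $A_{L-2}$.

Let $T$ be the set of positions where $\mathsf c_j(\omega_{j+1})$ and $\mathsf c_j(\omega'_{j+1})$ differ. It is $\Gg_{\tau_0}$-measurable, and $|T|\ge N/4$ on $A_0$. For $i\le L-3$, define
\[
\hat z=z_{\tau_i}+\tfrac12\Delta\epsilon_{(i)}+w^3_{\tau_{i+1}}-w^3_{\tau_i},\qquad
H=\{\lfloor M\hat z\rfloor\bmod N\in T\}\in\Gg_{\tau_{i+1}} .
\]
Given $\Gg_{\tau_i}$, the variable $\hat z$ is normal with standard deviation $\sqrt\Delta$. The condition defining $H$ has period $N/M=\sqrt\Delta$. By \eqref{eq:periodic},
\begin{equation}\label{eq:hit}
\PP(A_i\cap H)\ge\PP(A_i)/20 .
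\end{equation}

On $A_{i+1}\cap H$ we have $\hat z=z_{\tau_{i+1}}$. Since $N$ divides $M$, both copies then read the same position of their codewords, and this position is in $T$. Hence $\epsilon'_{(i+1)}=-\epsilon_{(i+1)}$. Let $X$ and $X'$ be the increments of $w^3$ and $w'^3$ over $[\tau_{i+1},\tau_{i+2}]$, both multiplied by $\epsilon_{(i+1)}$. Given $\Gg_{\tau_{i+1}}$, each is centered normal with variance $\Delta$. On $A_{i+2}\cap H$, Eq.~\eqref{eq:recursion} gives
\[
|\Delta+X-X'|<2/M\le\Delta/2 .
\]
So $X<-\Delta/4$ or $X'>\Delta/4$. Whatever the joint law of $X$ and $X'$, this has conditional probability at most $1-\sqrt\Delta/6$, since the standard normal density exceeds $\frac13$ on $[-\frac14,\frac14]$. Using $A_{i+1}\subset A_i$ and \eqref{eq:hit}, we get
\[
\PP(A_{i+2})\le\PP(A_i\setminus H)+\Bigl(1-\frac{\sqrt\Delta}6\Bigr)\PP(A_i\cap H)
\le\Bigl(1-\frac{\sqrt\Delta}{120}\Bigr)\PP(A_i).
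\]
Iterate this $L/2-1\ge L/4$ times. As $L\sqrt\Delta=2^j$, we obtain \eqref{eq:persist}.

\emph{Step 3: the earliest words differ.} Let $J>k$ be so large that stage $J$ lies in $(t_0,t_0+\varepsilon]$. Up to time $t_0+\varepsilon$, the copies are conditionally independent given $\Gg_{t_0}$. The increments of $w^3$ and $w'^3$ over the first slot of stage $J$ are therefore independent normal variables with variance $\Delta_J$. On $E_k\cap\{\omega_J=\omega'_J\}$, they differ by at most $\Delta_J+2/M_J\le2\Delta_J$. So this event has probability at most $2\sqrt{\Delta_J}$.

If $\omega_k=\omega'_k$ and $\omega_J\ne\omega'_J$, then some $j\in[k,J)$ has $\omega_j=\omega'_j$ and $\omega_{j+1}\ne\omega'_{j+1}$. Sum \eqref{eq:persist} over $j$ and let $J\to\infty$. This gives
\[
\PP(E,\ \omega_k=\omega'_k)\le\PP(E\setminus E_k)+\sum_{j\ge k}\exp(-2^j/480).
\]
For a sufficiently large $k$, the right-hand side is below $\PP(E)/2$ for every $\varepsilon$. By \eqref{eq:agree}, the left-hand side tends to $\PP(E)>0$ as $\varepsilon\downarrow0$. This is a contradiction.
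\end{proof}

\end{document}
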